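# WORST-CASE ANALYSIS OF NETWORK DESIGN WHEN COST IS LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the optimal network problem, arcs are bought within a budget so as to minimize the sum of all shortest-path distances. Wong proved that the ratio $n^{1-\varepsilon}$ is NP-hard to achieve on $n$ nodes, using arcs whose construction costs are unrelated to their lengths. We ask how much of this difficulty remains when the cost of an arc is its length, and in particular when the nodes are points on a map. For planar graphs with cost equal to length, the ratio $n^{1-\varepsilon}$ is still NP-hard. For points in Euclidean space of fixed dimension $d\ge2$, the best exponent is exactly $d/(d+1)$ unless P = NP. Every minimum spanning tree is within $O(n^{d/(d+1)})$ of optimal, and the ratio $n^{d/(d+1)-\varepsilon}$ is NP-hard. In the plane the exponent is thus $2/3$. If the Euclidean budget may be exceeded by a factor $1+n^{-\alpha}$, for a fixed rational $\alpha>0$, the exponent becomes $\min\{\alpha,d/(d+1)\}$.

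## 1. Introduction

We study the optimal network problem of Scott [12] in the case where one number, the length of an arc, is both its construction cost and its routing cost. The data are a connected undirected graph on $n$ nodes, positive arc lengths, and a budget $B$. A *network* is a connected spanning subgraph $H$, and $\operatorname{len}(H)$ is its total length. The problem is

$$\text{Minimize}\quad RC(H)=\sum_{u}\sum_{v}\operatorname{dist}_H(u,v)\qquad\text{subject to}\quad \operatorname{len}(H)\le B .$$

We assume that $B$ is at least the length of a minimum spanning tree, so a solution exists. In the *Euclidean problem* the nodes are distinct points of $\mathbb R^d$, and every segment between two nodes is an available arc. Crossing arcs do not form junctions.

Johnson, Lenstra and Rinnooy Kan [8] proved the problem on graphs NP-hard. Wong [14] allowed construction and routing costs to differ, and showed that even the ratio $n^{1-\varepsilon}$ is then NP-hard. His reduction uses some arcs that are free to build and others that are free to travel. It therefore does not apply when the two costs agree, although he remarks that this was the case treated in most earlier work. Can a heuristic do better when cost is length, and does geometry help?

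We show that equality of the costs does not improve the exponent, and we determine exactly how much Euclidean geometry improves it. Section 2 reviews what was known and gives an example that explains the exponent $2/3$. Section 3 develops a recursive construction and applies it to planar graphs. Section 4 contains the main results, the matching bounds for the Euclidean problem. Section 5 treats budget overruns and a related diameter problem, and Section 6 concludes.

## 2. Previous Work and an Example

Two heuristics concern us. The first is due to Dionne and Florian [4].

**(H1)** Build a minimum spanning tree. Then add arcs in order of increasing length while the budget permits.

Wong's Theorem 2 gives H1 the ratio $2n$. The best published guarantees we know for heuristics that respect the budget are linear in $n$, even in the Euclidean plane. There, the strongest hardness result we know is that of Abu-Affash, Carmi, Luwisch and Mitchell [1], who proved the spanning tree version weakly NP-hard. For spanning trees with no budget there is a polynomial-time approximation scheme [16].

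Let $C$ be the network of all available arcs. A *median* is a node $r$ minimizing $\sum_v\operatorname{dist}_C(r,v)$; call this minimum $\sigma$. We use two observations from the proof of Wong's Theorem 3. For every network $H$ and every node $s$,

$$RC(H)\le 2n\sum_v\operatorname{dist}_H(s,v),\qquad RC(H)\ge RC(C)\ge n\sigma. \tag{1}$$

The second heuristic overspends. Given a root and $\delta>0$, the polynomial-time algorithm of Khuller, Raghavachari and Young [10] finds a spanning tree at most $1+\delta$ times as long as a minimum one, in which distances from the root are stretched by at most $1+2/\delta$.

**(Hδ)** Build this tree, rooted at a median.

By (1), Hδ spends at most $(1+\delta)B$ and has ratio at most $2+4/\delta$. This combination is due to Wu, Chao and Tang [15].

Now consider the following example. Take the $k\times k$ unit grid, $k$ even, and delete an arc $st$ from a Hamiltonian cycle. The remaining path is a minimum spanning tree. Add $k^3$ points very close to each of $s$ and $t$. The path then has routing cost of order $k^8$. A comb containing the arc $st$ has the same length and routing cost of order $k^6$. The ratio is of order $k^2$, that is, $n^{2/3}$.

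In this example the good tree is easy to see. Our task is to hide it while losing only a factor $n^\varepsilon$.

We borrow several general devices: heavy groups of nodes [14, 1], paths with forbidden pairs [5], a curve drawn through a planar formula [11], and amplification by substituting a graph for its own arcs [9].

## 3. A Recursive Construction and the Planar Case

**Theorem 1:** For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the optimal network problem with cost equal to length within $n^{1-\varepsilon}$. This holds even if the graph is planar, no arc is more than twice as long as another, and $B$ is the length of a minimum spanning tree.

The proof needs two lemmas, which we state in a form that also serves Section 4. A *lattice graph* is a finite subgraph, not necessarily induced, of the nearest-neighbor graph on $\mathbb Z^d$. The unit vectors are $e_1,\dots,e_d$.

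**Definition:** A *chain* with $m$ cells is the following lattice graph in $\mathbb Z^2$. Cell $j$, for $0\le j<m$, is the boundary of the rectangle $[4j,4j+3]\times[-1,1]$. Consecutive cells are joined by the arc from $(4j+3,0)$ to $(4j+4,0)$. The terminals are $s=(0,0)$ and $t=(4m-1,0)$. Nodes at height $1$ are *upper ports*, and nodes at height $-1$ are *lower ports*.

The chain comes with disjoint pairs of nodes called *ties*. Ties are not arcs. An *outer tie* pairs two upper ports or two lower ports, and no two ties on the same side interleave.

Some cells may be *triple*. In coordinates relative to $(4j,0)$, a triple cell has the extra paths $(0,0),(1,0),(1,1)$ and $(2,1),(2,0),(3,0)$, and an *inner tie* between $(1,0)$ and $(2,0)$. Only its three *special* ports $(0,1)$, $(3,1)$, $(0,-1)$ may carry outer ties.

A *route* is an $s$–$t$ path containing at most one end of each tie.

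```
   o--o--o--o     *--o--o--*
   |        |     |  |  |  |
 --o        o-----o--o..o--o--
   |        |     |        |
   o--o--o--o     *--o--o--o
```
Figure 1: An Ordinary Cell and a Triple Cell. Stars mark special ports and dots mark the inner tie.

A route passes an ordinary cell along either its upper side or its lower side. In a triple cell it must contain a special port, since otherwise it contains both $(1,0)$ and $(2,0)$. Each special port can be the only one used. The three passages showing this are $(0,0),(0,1),(1,1),(2,1),(2,0),(3,0)$, its mirror image, and the lower side.

**Lemma 1:** From a Boolean formula $\varphi$ one can construct in polynomial time:

(a) a chain $A_1$ that has a route if and only if $\varphi$ is satisfiable;

(b) a chain $A_2$ without triple cells, at most one *marked* arc in each of its cells, and an integer $k\ge0$ no larger than the number of cells, such that $A_2$ has a route with at most $k$ marked arcs if and only if $\varphi$ is satisfiable.

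**Proof:** Let $Q$ be a planar graph of maximum degree at most three. Suppose that at each vertex every incident edge is labelled upper or lower. Take a straight-line plane drawing in which the vertices have distinct abscissas.

Draw a simple polygonal curve, running from infinity on the left to infinity on the right, through the vertices in order of abscissa. Arrange that at each vertex the upper edges leave on its left and the lower edges on its right. This is possible because, among at most three edges, those with the same label are cyclically consecutive. Inside a small disc the curve can wind so as to arrive and depart in any two prescribed directions. It needs $O(1)$ segments per vertex, and may be taken to cross edges transversally.

The crossings cut the edges into pieces. Make one cell for each vertex and one ordinary cell for each crossing, in their order along the curve. Make one tie for each piece, using upper ports for pieces on the left and lower ports for pieces on the right. Pieces on the same side of a vertex receive distinct ports, in the order given by the drawing. Since pieces do not cross, ties do not interleave.

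Say that a path *takes* an edge at its end $v$ if it contains the corresponding port of the cell of $v$. An edge with $j$ crossings yields $j+1$ ties. A route contains one end of these ties in each of the $j$ crossing cells, so it cannot take the edge at both ends.

Conversely, suppose that passages through the vertex cells respect the inner ties and take no edge at both ends. For each edge, select an end at which it is not taken. In each of its crossing cells, use the port of the piece leading toward that end. This completes a route.

(a) Satisfiability is NP-complete for formulas with a planar incidence graph, two or three literals per clause, and at most three occurrences per variable [3]. Transform $\varphi$ into such a formula and let $Q$ be the incidence graph.

At a variable, label positive occurrences upper and negative occurrences lower. A passage then chooses a truth value and takes the occurrences that become false. At a clause with two literals, label one edge upper and one lower. At a clause with three literals, label two edges upper and one lower, and use a triple cell. A clause must take one of its edges, and can take any single one. So a route exists exactly when the formula is satisfiable.

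(b) Vertex cover is NP-complete for planar graphs of maximum degree three [6]. Transform $\varphi$ into an instance $(Q,k)$. Label all edges upper, and mark one arc on the lower side of each vertex cell. The sets of vertices that a route can pass on the lower side are exactly the vertex covers. □

Appending ordinary cells without ties or marks changes nothing. We may therefore assume that the chains are larger than any given constant.

**Definition:** A *frame* $F$ is a connected graph with terminals $s,t$ and a forest of *locked* arcs. Its other arcs are *free*, and $|F|$ is its total number of arcs. An $s$–$t$ path is *admissible* if its union with the locked forest has no cycle.

We turn $A_1$, with $m$ cells, into a frame $\Phi$. The arcs of the chain are free. Each inner tie becomes a locked unit arc. An outer tie between $(c,\pm1)$ and $(c',\pm1)$, with $c<c'$, becomes a locked *staple*: the lattice path that goes $c'-c$ steps away from the chain, then across, then back. The staples are disjoint because the ties do not interleave.

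Translate the drawing by $(1,4m)$ and put $a=8m+1$. Add the free lattice paths $(0,0)\to(0,4m)\to(1,4m)$ and $(4m,4m)\to(a,4m)\to(a,0)$. The terminals of $\Phi$ are $(0,0)$ and $(a,0)$. Thus $\Phi$ lies in $[0,a]^2$, and its locked arcs lie in $[0,a-1]^2$. By Lemma 1(a),

$$\Phi\text{ has an admissible path with no locked arc}\iff\varphi\text{ is satisfiable.}\tag{2}$$

**Definition:** A *priced graph* $G$ is a connected graph with terminals $s,t$ and a nonnegative integer price on each arc. Distances in it count arcs. A *cheapest tree* is a spanning tree of least total price. Let $N(G)$ be the least $s$–$t$ distance in any cheapest tree. Say that $G$ has *type* $(x,y)$ if some cheapest tree has $s$–$t$ distance at most $x$ and has every node within distance $y$ of $s$.

Let $q$ be the largest price in $G$. A *$\lambda$-substitution* $F[G]$ is obtained from a frame $F$ as follows.

1. Each free arc becomes a path of $\lambda$ arcs of price $q+1$.
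2. Each locked arc becomes a copy of $G$. The terminals of the copy are attached to the ends of the arc by *joining paths* of price zero, with at most $\lambda$ arcs in all. These paths may be empty.

**Lemma 2:**

(a) If every admissible path of $F$ has at least $\ell$ locked arcs, then $N(F[G])\ge\ell N(G)$.

(b) Let $G$ have type $(x,y)$, and put $z=|F|(\lambda+x)$. Then $F[G]$ has type $(z,y+z)$. If $F$ has an admissible path with no locked arc, then $F[G]$ has type $(\lambda|F|,y+z)$.

**Proof:** The locked arcs form a forest, so every cycle of arcs priced at most $q$ lies inside one copy of $G$. All other arcs have price $q+1$. By the greedy characterization of minimum spanning trees, a spanning tree of $F[G]$ is therefore cheapest if and only if it contains every joining path and a cheapest tree of every copy.

(a) The $s$–$t$ path of a cheapest tree projects to a path of $F$. The projection is admissible, since a cycle formed with locked arcs would lift to a cycle in the tree. Each locked arc on it accounts for at least $N(G)$ arcs.

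(b) Take all joining paths and, in each copy, a tree witnessing type $(x,y)$. Complete this forest to a spanning tree. Its arcs outside the copies, together with the terminal-to-terminal path in each copy, form a subtree with at most $z$ arcs. This subtree contains $s$ and $t$, and every node is within $y$ of it. This proves the first assertion. For the second, add the arcs of the given admissible path before completing the forest. They create no cycle. □

**Proof of Theorem 1:** Fix an integer $h\ge4/\varepsilon$ and put $K=|\Phi|^h$. Obtain $F$ by subdividing each locked arc of $\Phi$ into $K$ locked arcs, so that $|F|\le K^{1+1/h}$.

Let $G_0$ be a single arc of price zero. Let $G_i=F[G_{i-1}]$, with $\lambda=1$ and empty joining paths. By induction, $G_i$ is planar with its terminals on the outer face. The graph $G_h$ has at most $W=K^{h+1}$ arcs, with prices at most $h$.

Apply (2) and Lemma 2. If $\varphi$ is unsatisfiable, then $N(G_h)\ge K^h$. If $\varphi$ is satisfiable, then $G_h$ has type $(|F|,\,1+h|F|(1+|F|))$, and so has a cheapest tree of diameter $O(K^3)$.

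Attach $W$ leaves to each terminal by arcs of price zero. Give an arc of price $p$ the length $h+p\in[h,2h]$, and let $B$ be the length of a minimum spanning tree. Then $n=\Theta(W)$, and the feasible networks are exactly the cheapest trees.

The optimum is $O(W^2K^3)$ if $\varphi$ is satisfiable, and at least $W^2K^h$ otherwise. The quotient is $\Omega(n^{1-4/(h+1)})$, which exceeds $n^{1-\varepsilon}$ for large $n$. □

## 4. Two Theorems on the Euclidean Problem

We prove the lower bound in a form that allows the heuristic to overspend.

**Theorem 2:** Fix $d\ge2$, a rational $\alpha$ with $0<\alpha\le d/(d+1)$, and $\varepsilon>0$. Suppose we are given $n$ distinct points of $\mathbb Z^d$ with coordinates bounded by a polynomial in $n$, a feasible integer budget $B$, and a number $R$. It is NP-hard to distinguish between the following cases:

(i) some spanning tree of length at most $B$ has routing cost at most $R$;

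(ii) every network of length at most $(1+n^{-\alpha})B$ has routing cost greater than $n^{\alpha-\varepsilon}R$.

In particular, the Euclidean problem in $\mathbb R^d$ is NP-hard to approximate within $n^{d/(d+1)-\varepsilon}$.

The construction has two stages. We first carry out the recursion inside a cube, so that a bad tree contains a path that nearly fills the cube. Even a good tree must cross the cube, so this stage yields only the exponent $1-1/d$. We then place the terminals close together, on a small copy of $A_2$, and put the large cubes outside it. This is why we need a chain with no inner ties.

**Lemma 3:** Fix integers $d,h\ge2$. From $\varphi$ one can construct in polynomial time integers $Z$, $X=Z^{3/h}$ and $\beta$, and a priced lattice graph $\Gamma$ in $\mathbb Z^d$, with the following properties.

(a) $\Gamma$ has $O(XZ)$ nodes and largest price $P=O(X)$. The price $\beta_0$ of a cheapest tree satisfies $\beta_0\le\beta<\beta_0+P$.

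(b) If $\varphi$ is satisfiable, some spanning tree of price at most $\beta$ has $s$–$t$ distance $O(X)$ and has every node within $O(XZ^{1/d})$ of $s$.

(c) If $\varphi$ is unsatisfiable, every spanning tree of price at most $\beta$ has $s$–$t$ distance $\Omega(Z)$.

The implied constants depend only on $d$ and $h$, and $Z$ may be assumed larger than any given constant.

**Proof:** *Substitution in the lattice.* A *block of side $S$* is a priced lattice graph in $[0,S]^d$ with terminals $0$ and $Se_1$. A *frame of side $b$* is a lattice frame in $[0,b]^d$ with terminals $0$ and $be_1$, whose locked arcs lie in $[0,b-1]^d$.

Given such a frame $F$ and block $G$, scale $F$ by $5S$. For a locked arc from $v$ to $v+e_i$, replace the middle fifth of its image by a copy of $G$, with axes $1$ and $i$ exchanged, in the cube

$$5Sv+2Se_i+[0,S]^d .$$

Modulo $5S$, a point of this cube has its $i$-th coordinate in $[2S,3S]$ and its other coordinates in $[0,S]$. So any point of the cube determines $i$ and $v$. Hence the cubes are disjoint, and each meets only its own scaled arc. We obtain a $5S$-substitution $F[G]$ that is a block of side $5bS$.

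*The recursion.* Let $A_2$ have $w/4$ cells, so that its columns are $0,\dots,w-1$. Put

$$M=\max\{25,a,|\Phi|,w,k+1\},\qquad K=M^h,\qquad Z=K^{dh},\qquad X=M^{3dh}=Z^{3/h}.$$

Regard $\Phi$ as a frame of side $a$ in $\mathbb Z^d$. Define a frame $\Sigma$ of side $K$ consisting of a single path. Its locked part starts at $0$ and visits all of $\{0,\dots,K-1\}^d$, sweeping the layers in order of first coordinate. Its free part steps to the next layer and takes a shortest lattice path to $Ke_1$. Thus $\Sigma$ has $K^d-1$ locked arcs, and $|\Sigma|=O(K^d)$.

Let $G_0$ be a unit arc of price zero, and let

$$G_i=\Phi[\Sigma[G_{i-1}]].$$

This is a block of side $S_i=(25aK)^i$, with prices at most $2i$. Write $S=S_h$, so that $S\le M^{2h}Z^{1/d}$.

If $\varphi$ is unsatisfiable, then (2) and Lemma 2(a) give

$$N(G_h)\ge(K^d-1)^h\ge Z/2^h. \tag{3}$$

Suppose $\varphi$ is satisfiable, and that $G_{i-1}$ has type $(MS_{i-1},y)$. By Lemma 2(b), $\Sigma[G_{i-1}]$ has type $(z,y+z)$ with $z=O(MK^dS_{i-1})$. The substitution into $\Phi$ has $\lambda\le S_i$, so $G_i$ has type $(MS_i,\,y+O(M^2K^dS_i))$. By induction,

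$$G_h\text{ has type }(MS,\ O(M^2K^dS)). \tag{4}$$

*The graph $\Gamma$.* Take $A_2$ at its original size, with its terminals $s,t$. Separately, draw the staples of its upper ties with their feet at height $0$. Scale these staples by $5S$, insert a copy of $G_h$ into each of their arcs as above, and translate by $(w,w+2)$. Join each tied upper port $(c,1)$ to its foot by the *feeder*

$$(c,1)\to(c,\,w+1-c)\to(w+5Sc,\,w+1-c)\to(w+5Sc,\,w+2).$$

If $c<c'$, then feeder $c'$ starts to the right of feeder $c$, runs below its horizontal part, and turns upward to the right of its end. So the feeders are disjoint. The enlarged staples lie above height $w+2$, apart from their feet. Treat the lower ties in the same way, reflected.

In the resulting lattice graph $\Gamma$, each tie has become a series of paths and of between $1$ and $3w$ copies of $G_h$. The graph lies in a cube of side $O(wS)$, so it has $O(M^{d(2h+1)}Z)=O(XZ)$ nodes.

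*Prices.* Define provisional prices $p'$ as follows. The copies keep their prices, feeders and joining paths get price zero, and the arcs of $A_2$ get price $2h+1$. Ties are disjoint, so the argument of Lemma 2 applies. A spanning tree is cheapest for $p'$ exactly when it contains all feeders, all joining paths, and a cheapest tree of every copy. Let $\pi$ be the $p'$-price of such a tree.

The final price is $p=(k+1)p'+1$ on marked arcs, and $p=(k+1)p'$ elsewhere. Put $\beta=(k+1)\pi+k$. For a spanning tree $T$,

$$p(T)\le\beta\iff T\text{ is cheapest for }p'\text{ and has at most }k\text{ marked arcs.}\tag{5}$$

Deleting the marked arcs leaves $A_2$ connected, so $\beta_0=(k+1)\pi$. Since $k+1\le P=O(M)$, this proves (a).

Let $\varphi$ be satisfiable. Take the feeders, the joining paths, and the tree from (4) in each copy. Add a route with at most $k$ marked arcs. This creates no cycle, because the route contains at most one end of each tie. Complete the forest with unmarked arcs of $A_2$. By (5), the resulting tree has price at most $\beta$. Its $s$–$t$ distance is $O(w)$.

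The arcs of this tree outside the copies, together with the terminal-to-terminal paths of the $O(w^2)$ copies, form a subtree with $O(M^3S)$ arcs. By (4), the distance from $s$ to any node is therefore

$$O(M^3K^dS)=O(M^{3+dh+2h}Z^{1/d})=O(XZ^{1/d}).$$

This proves (b).

Let $\varphi$ be unsatisfiable, and let $p(T)\le\beta$. By (5), $T$ connects the two ends of each tie without using arcs of $A_2$. If the $s$–$t$ path of $T$ stayed in $A_2$, it would therefore be a route with at most $k$ marked arcs, contrary to Lemma 1(b). So the path traverses a copy of $G_h$, and (3) gives (c). □

**Proof of Theorem 2:** Apply Lemma 3 with $h>\max\{2,12/\varepsilon\}$, and put $\eta=1/(10P)$.

*From prices to lengths.* For each node $v$ of $\Gamma$, place a *hub* at $4v$. For each arc $e$ from $v$ to $v+e_i$, place two more points, at

$$4v+e_i\qquad\text{and}\qquad 4v+(3+\eta p(e))e_i .$$

They divide the segment between the hubs into three *links*. The outer two are *spokes*, of length between $0.9$ and $1$. The middle one is a *bridge*, of length $2+\eta p(e)\le2.1$. A hub and its spokes form a *star*.

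Let $Y$ be this point set, let $n_0=|Y|=O(XZ)$, and let $\mu$ be the length of a minimum spanning tree of $Y$.

Two leaves of one star are at distance at least $0.9\sqrt2>1.25$. Two points of different stars are at distance at least $3$, unless they are the ends of a bridge. For hubs differing by $4e_i$, this follows by comparing $i$-th coordinates. For all other pairs of hubs, the distance between the stars is at least $4\sqrt2-2$.

*Claim.* Every network on $Y$ of length less than $\mu+1/4$ consists of all spokes and the bridges of a spanning tree $T$ of $\Gamma$. The network arising in this way from any spanning tree $T$ has length $\mu+\eta(p(T)-\beta_0)$.

To prove this, note that a network of length less than $\mu+1/4$ cannot be shortened by $1/4$. It is thus a tree, since every arc has length at least $0.9$. Suppose it has an arc that is not a link. The ends of that arc are joined by a path of links, each shorter than the arc by more than $1/4$. One of these links could replace the arc, a contradiction.

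Next suppose that a spoke is missing. The spokes form a forest, so the tree path between its ends contains a bridge. Exchanging the two would save at least $1$, again a contradiction.

Finally, the length of the network arising from $T$ is a constant plus $\eta p(T)$. A minimum spanning tree of $Y$ is of this form, which identifies the constant and proves the claim.

*The instance.* Put

$$W=\lceil(X^3Z)^{1/\alpha}\rceil,\qquad \zeta=\frac{\eta}{100n_0},\qquad B=\mu+\eta(\beta-\beta_0)+\frac\eta4 .$$

Add two groups of points, $4s+(j\zeta/W)e_1$ and $4t+(j\zeta/W)e_1$ for $1\le j\le W$. Each group can be attached to its hub by a path of length $\zeta$, so the budget is feasible.

Since $1/\alpha\ge1+1/d$, we have

$$W\ge X^3Z^{1+1/d},\qquad n=n_0+2W=\Theta(W). \tag{6}$$

Also $B=O(XZ)$ and $\eta=\Omega(1/X)$. For large $Z$ it follows that

$$n^{-\alpha}B=O(X^{-2})\le\eta/4. \tag{7}$$

*The satisfiable case.* Use all spokes, the bridges of the tree in Lemma 3(b), and the two paths through the groups. This is a spanning tree of length at most $B$. By (6), the sum of its distances from $4s$ is

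$$O(WX)+O(XZ\cdot XZ^{1/d})=O(WX).$$

By (1), its routing cost is at most $R$, where $R$ is a fixed constant multiple of $W^2X$.

*The unsatisfiable case.* Let $H$ have length at most $(1+n^{-\alpha})B$. Move each added point to its hub, and delete loops and repeated arcs. This gives a network $H'$ on $Y$. At most $2n_0$ of its arcs meet these two hubs, and each of them has been lengthened by at most $2\zeta$. By (7) and Lemma 3(a),

$$\operatorname{len}(H')\le B+\frac\eta4+4n_0\zeta<\mu+\eta(\beta-\beta_0+1)\le\mu+\frac1{10}.$$

By the claim and the integrality of prices, $H'$ arises from a spanning tree of price at most $\beta$.

A path of $H$ between the two groups maps to a walk in $H'$ from $4s$ to $4t$. By Lemma 3(c), this walk uses $\Omega(Z)$ bridges. Each is the image of an arc of length at least $2-2\zeta>1$. Hence

$$RC(H)=\Omega(W^2Z)=\Omega(Z/X)\,R.$$

On the other hand, $n^\alpha=O(X^3Z)$ and $n\ge Z$, so $n^{\alpha-\varepsilon}=O(X^3Z^{1-\varepsilon})$. This is $o(Z/X)$, because $X^4=Z^{12/h}=o(Z^\varepsilon)$. Thus case (ii) holds.

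The construction takes polynomial time. All coordinates and $B$ are integer multiples of $\zeta/W$, so scaling by $W/\zeta$ makes them polynomially bounded integers. □

The next theorem shows that H1 attains the exponent of Theorem 2.

**Theorem 3:** Every minimum spanning tree $T$ of $n$ points in $\mathbb R^d$ satisfies

$$RC(T)\le132\,d\;n^{d/(d+1)}\,RC(C).$$

Consequently H1 has ratio at most $132\,d\,n^{d/(d+1)}$ on the Euclidean problem, for every feasible budget.

**Proof:** Every arc on the path of $T$ between $u$ and $v$ has length at most $|u-v|$, since otherwise an exchange would shorten $T$.

We first recall a known packing property (see [2]; the idea goes back to [7]). Around the midpoint of each arc $e$ of $T$, place the open ball of radius $|e|/4$. These balls are disjoint. To see this, name two arcs $uu'$ and $v'v$ so that they are the first and last arcs of the tree path from $u$ to $v$. If $\Delta$ is the distance between their midpoints, then

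$$4\Delta^2=|u-v|^2+|u'-v'|^2+\bigl(|u-v'|^2-|u-u'|^2\bigr)+\bigl(|u'-v|^2-|v'-v|^2\bigr).$$

Both brackets are nonnegative, so $\Delta\ge|u-v|/2\ge(|u-u'|+|v'-v|)/4$.

Let $r$ be a median. Fix a node $v\ne r$ and put $\rho=\max\{|v-r|,\sigma/n\}$. Every arc $e$ on the tree path from $r$ to $v$ has length at most $\rho$. Let $u_e$ be the end of $e$ that comes later on this path. The nodes $u_e$ are distinct.

Put $e$ in class $0$ if $|u_e-r|\le\rho$, and in class $j\ge1$ if $2^{j-1}\rho<|u_e-r|\le2^j\rho$. The distances from $r$ sum to $\sigma\le n\rho$, so class $j$ has at most $2n/2^j$ arcs.

The balls of class $j$ lie within distance $2^{j+1}\rho$ of $r$. Comparing volumes gives $\sum|e|^d\le(8\cdot2^j\rho)^d$ over this class. By Hölder's inequality, its total length is at most

$$(2n/2^j)^{1-1/d}\cdot8\cdot2^j\rho=8\rho\,(2n)^{1-1/d}\,2^{j/d}.$$

Choose $J$ with $n^{1/(d+1)}\le2^J<2n^{1/(d+1)}$. Since $1-2^{-1/d}\ge1/(2d)$, classes $0,\dots,J$ have total length at most

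$$16d\,\rho\,(2n)^{1-1/d}\,2^{J/d}\le32d\,\rho\,n^{d/(d+1)}.$$

The remaining arcs have $|u_e-r|>2^J\rho$. There are at most $n/2^J\le n^{d/(d+1)}$ of them, each of length at most $\rho$. Therefore

$$\operatorname{dist}_T(r,v)\le33d\,n^{d/(d+1)}\bigl(|v-r|+\sigma/n\bigr).$$

The sum over $v$ is at most $66d\,n^{d/(d+1)}\sigma$, and (1) completes the proof. □

## 5. Budget Overruns and a Related Problem

The two heuristics of Section 2 together give the best exponent for every polynomially small overrun.

**Corollary 1:** Fix $d\ge2$ and a rational $\alpha>0$, and put $\gamma=\min\{\alpha,d/(d+1)\}$. Consider heuristics for the Euclidean problem that may spend $(1+n^{-\alpha})B$ and are compared with the optimum for budget $B$. The ratio $O(n^\gamma)$ is attainable in polynomial time. For every fixed $\varepsilon>0$, the ratio $n^{\gamma-\varepsilon}$ is not attainable in polynomial time unless P = NP.

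**Proof:** If $\alpha\le d/(d+1)$, use Hδ with $\delta=n^{-\alpha}$. Otherwise use H1 and Theorem 3. For the lower bound, apply Theorem 2 with $\gamma$ in place of $\alpha$. □

Seo, Lee and Lin [13] proved that it is NP-hard to choose, among the minimum spanning trees of a planar point set, one of least diameter. The first stage of our construction determines the exponent of this problem too.

**Corollary 2:** Fix $d\ge2$ and $0<\varepsilon<1-1/d$. Every minimum spanning tree of $n$ points in $\mathbb R^d$ has diameter at most $8n^{1-1/d}$ times the least diameter of such a tree. Approximating that least diameter within $n^{1-1/d-\varepsilon}$ is NP-hard.

**Proof:** Let the point set have diameter $D$. The disjoint balls in the proof of Theorem 3 all lie in a ball of radius $2D$. By the same volume estimate and Hölder's inequality, the tree has length at most $8Dn^{1-1/d}$. Every spanning tree has diameter at least $D$.

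For the lower bound, take $h>6/\varepsilon$ and build the point set $Y$ from the block $G_h$ of Lemma 3 in place of $\Gamma$. The claim in the proof of Theorem 2 holds unchanged, so minimum spanning trees of $Y$ correspond to cheapest trees of $G_h$. By (3) and (4), the least diameter is $O(XZ^{1/d})$ if $\varphi$ is satisfiable, and $\Omega(Z)$ otherwise. Since $n=O(XZ)$ and $X^2=o(Z^\varepsilon)$, the quotient exceeds $n^{1-1/d-\varepsilon}$. □

## 6. Conclusions

Wong's lower bound does not depend on separating construction cost from routing cost. It survives in planar graphs with nearly equal arc lengths, even when the only decision is how to break ties among minimum spanning trees.

Euclidean geometry lowers the exponent from $1$ to $d/(d+1)$. A long detour in a minimum spanning tree must spread over a large volume, and its nodes then add to the routing cost of every network. Unless P = NP, no polynomial-time heuristic improves on the exponent that H1 obtains in this way.

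Our hard instances have budgets at or very near the least feasible value, and Hδ shows that this is unavoidable. We leave two questions open. The first is the exponent of the routing problem in the Euclidean plane when $B$ is exactly the length of a minimum spanning tree; Theorem 2 uses a slightly larger budget. The second is whether, for each fixed $\delta>0$, the Euclidean problem admits the ratio $1+\delta$ in polynomial time with an overrun of $1+\delta$.
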